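\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{The Nash equilibria of\\ baccara chemin de fer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When cards are dealt without replacement from a $d$-deck shoe and both Player and Banker know the composition of their own hands, baccara is a $2^5\times2^{484}$ game. In 2013 Ethier and G\'amez found a solution of the zero-sum game and conjectured that it is the only one. In 2023 Ethier and Lee found a Nash equilibrium of the game with a commission $\alpha$ on Banker wins, and left uniqueness open. We determine all Nash equilibria for every positive integer $d$ and every $\alpha\in[0,1/10]$. Player's equilibrium strategy is always unique. Banker's is unique except at exactly 17 pairs $(d,\alpha)$, none of which has $\alpha=0$ or $\alpha=1/20$. All of these equilibria survive when Player may draw or stand on any total below 8, and for $\alpha=0$ the resulting $2^{44}\times2^{484}$ matrix game has the same unique solution.\medskip\par
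\noindent\textit{AMS 2020 subject classification}: Primary 91A05; secondary 91A60.\par
\noindent\textit{Key words and phrases}: baccara chemin de fer, sampling without replacement, bimatrix game, strict dominance, Nash equilibrium, uniqueness.
\end{abstract}

\section{Introduction}

Whether to draw on a total of 5 at \textit{baccara chemin de fer} is one of the oldest questions about strategic play; it was discussed by Bertrand (1889). Kemeny and Snell (1957) answered it for cards dealt with replacement. Downton and Lockwood (1975), using a method of Foster (1964), treated shoes of up to eight decks, with Banker but not Player taking account of the composition of his hand. Ethier and G\'amez (2013) let both do so. They exhibited optimal strategies for every number of decks and conjectured that there are no others. Ethier and Lee (2015, 2023) added the casino's commission on Banker wins, which destroys the zero-sum structure. For commissions of at most ten percent, their 2023 paper finds all Nash equilibria when Player sees only his total. When Player also sees his composition, it finds one equilibrium and states that uniqueness remains unproved, with or without a commission.

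Our aim is to settle both uniqueness questions. We use the model names of Ethier and G\'amez.
\begin{itemize}
\item Model B2. The shoe has $d$ decks and is dealt without replacement. Banker knows the values of his two cards, and Player knows only his total.
\item Model B3. The same, except that Player also knows the values of his two cards.
\end{itemize}
Under Model B3, with $d\ge1$ and commission $0\le\alpha\le1/10$, we find every Nash equilibrium (Theorem~\ref{main}). There is exactly one, except at 17 pairs $(d,\alpha)$. In particular the conjecture of Ethier and G\'amez is true, and the equilibrium at the usual five percent commission is unique for every shoe. The existence of an equilibrium of this form is due to the authors just cited; what is new is that the list is complete. We also remove the rules that constrain Player (Theorem~\ref{free}). The equilibria persist, and for $\alpha=0$ no new ones appear.

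Foster's method requires that Player have only two pure strategies. Our substitute is an ordering of Player's five hands of total 5 that holds at every equilibrium. It confines Player's strategy to a line segment. Along that segment we follow Banker's best responses, as Foster did.

We recall the rules. Aces count 1, the cards 2--9 count their face value, and the others count 0. The total of a hand is the sum of its values modulo 10. Player and Banker each receive two concealed cards. If either has a total of 8 or 9 (a \textit{natural}), play ends. Otherwise Player may take a third card, which is exposed, and then Banker may take one. Player must draw on 0--4 and must stand on 6 and 7, while Banker is unconstrained. If Player's final total is higher, the payoffs to Player and Banker are $1$ and $-1$. If Banker's is higher, they are $-1$ and $1-\alpha$. A tie pays nothing.

Section~\ref{prelim} fixes notation and Section~\ref{eval} evaluates the payoffs. Section~\ref{dom} eliminates most of Banker's choices. Its starting point, the dominance table of Ethier and G\'amez for $\alpha=0$, is the only earlier result about baccara that our proofs use. Section~\ref{order} orders the hands, Section~\ref{sol} finds the equilibria, and Section~\ref{unres} treats an unrestricted Player. Every tabulated polynomial is an explicitly defined finite sum, evaluated exactly.

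\section{Preliminaries}\label{prelim}

Throughout, $n:=4d\ge4$ and $0\le\alpha\le1/10$, and sums of card values are taken modulo 10. The shoe has $n\omega_r$ cards of value $r$, where $\omega_0=4$ and $\omega_1=\cdots=\omega_9=1$. We write a two-card hand as two digits, so the hands of total 5 are $05,14,23,69,78$.

Suppose that a set $R$ of cards has been removed. The number of ways to deal the values $v_1,\dots,v_t$ in order is
\begin{equation}\label{count}
\prod_{u=1}^t(n\omega_{v_u}-e_u),
\end{equation}
where $e_u$ counts the occurrences of $v_u$ in $R$ and among $v_1,\dots,v_{u-1}$. Hence the number of ordered pairs of remaining cards with total $i$ is
\begin{equation}\label{pairs}
c_R(i)=c_in^2-(b_i+2|R|+6\mu_R(i))\,n+2\pi_R(i).
\end{equation}
Here $c_0=25$ and $c_i=16$ for $i\ne0$. Also $b_0=5$, $b_i=2$ for the other even $i$, and $b_i=0$ for odd $i$. Finally, $\mu_R(i)$ counts the cards of value $i$ in $R$, and $\pi_R(i)$ counts the unordered pairs of cards of $R$ with sum $i$, a card being allowed to pair with itself.

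A \textit{cell} $(J,k)$ consists of a Banker hand $J$ of total $j\le7$ and Player's third card $k$, with $k=\varnothing$ if Player stands. The \textit{class} $[j,k]$ is the set of cells with the given $j$ and $k$. A pair of mixed strategies determines the probabilities $x_I$ that Player draws on the hand $I$ and $y_{J,k}$ that Banker draws at the cell $(J,k)$.

For a Player hand $I$, consider all ordered quadruples of distinct cards from the shoe with $I$ removed. Interpret them as Banker's two cards, Player's possible third card, and Banker's possible third card. Let $F_I(y)$ be the sum, over these quadruples, of Player's expected payoff if he draws minus his expected payoff if he stands. The summand is 0 if Banker has a natural.

Suppose that Player's final total is $s$. If Banker's total moves from $j$ to $t$, then Banker gains
\begin{equation}\label{theta}
\theta(s,j,t):=\begin{cases}
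-(2-\alpha)1_{\{t<s\}}-(1-\alpha)1_{\{t=s\}}&\text{if }s<j,\\
(1-\alpha)1_{\{t>j\}}-1_{\{t<j\}}&\text{if }s=j,\\
(2-\alpha)1_{\{t>s\}}+1_{\{t=s\}}&\text{if }s>j.
\end{cases}
\end{equation}
For $k\ne\varnothing$ put $R:=J\cup\{k\}$ and
\begin{equation}\label{G}
G_{J,k}(x):=\sum_Ix_I\,w_R(I)\Big[n\sum_{l=1}^9\theta(i+k,j,j+l)-\sum_{r\in R\cup I}\theta(i+k,j,j+r)\Big].
\end{equation}
The outer sum is over hands $I$ of total $i\le7$, and $w_R(I)$ is the number of ordered pairs of remaining cards that form $I$. Unions of hands are taken with multiplicity. Define $G_{J,\varnothing}$ in the same way, with $J$, $1-x_I$ and $i$ in place of $R$, $x_I$ and $i+k$.

\begin{lemma}\label{crit}
A pair of mixed strategies is a Nash equilibrium if and only if, at every decision open to the players, $x_I=1$ when $F_I(y)>0$, $x_I=0$ when $F_I(y)<0$, $y_{J,k}=1$ when $G_{J,k}(x)>0$, and $y_{J,k}=0$ when $G_{J,k}(x)<0$. A mixed strategy is determined by its drawing probabilities if at most one of them lies in $(0,1)$.
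\end{lemma}

\begin{proof}
Each player makes at most one decision in a deal, so the expected payoffs depend only on $(x,y)$. Player's is affine in $x$, and the coefficient of $x_I$ is a positive multiple of $F_I(y)$. Banker's is affine in $y$, and the coefficient of $y_{J,k}$ is a positive multiple of $G_{J,k}(x)$. The last assertion is clear.
\end{proof}

\section{Evaluation of the payoffs}\label{eval}

We measure Banker's strategies against the familiar pure strategy $y^\circ$ that draws when $j\le\tau(k)$, where
\[
(\tau(0),\dots,\tau(9))=(3,3,4,4,5,5,6,6,2,3),\qquad\tau(\varnothing)=5.
\]
We call the eight classes in Table~\ref{eta} \textit{special}. Let $\mathcal Y$ be the set of strategies that agree with $y^\circ$ outside the special classes.

Under $y^\circ$, Banker's final total $t(j,k,l)$ is $j+l$ if $j\le\tau(k)$ and is $j$ otherwise. Let $I$ have total $i$, and put $m_r:=n\omega_r-\mu_I(r)$. Then
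\begin{equation}\label{SPH}
S_I:=F_I(y^\circ)=P_I-(13n-5)H_I,
\end{equation}
where
\begin{align*}
P_I&:=\sum_{k,l=0}^9m_k(m_l-\delta_{k,l})\sum_{j=0}^7c_{I\cup\{k,l\}}(j)\,\sgn(M(i+k)-t(j,k,l)),\\
H_I&:=\sum_{l=0}^9m_l\sum_{j=0}^7c_{I\cup\{l\}}(j)\,\sgn(i-t(j,\varnothing,l)),
\end{align*}
and $M$ denotes reduction modulo 10. Substituting (\ref{pairs}) gives Table~\ref{PH}. In the tables, a list of integers stands for the polynomial in $n$ with those coefficients, highest power first.

\begin{table}[htb]
\caption{\label{PH}Player's hands of total 5 against $y^\circ$.}
\begin{center}\footnotesize
\begin{tabular}{clll}\hline
$I$&$P_I$&$H_I$&$S_I$\\\hline
05&$287,446,-533,134,-8$&$-44,-5,37,-12$&$859,291,-1039,475,-68$\\
14&$287,-3790,3365,-924,62$&$-44,0,-4,4$&$859,-4010,3417,-996,82$\\
23&$287,-3938,3449,-1086,114$&$-44,0,-30,24$&$859,-4158,3839,-1548,234$\\
69&$287,1896,-1997,622,-54$&$-44,130,-34,-4$&$859,-14,-905,504,-74$\\
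78&$287,2212,-2313,710,-54$&$-44,130,-60,-8$&$859,302,-883,514,-94$\\\hline
\end{tabular}
\end{center}
\end{table}

Suppose that Player starts with a total of 5 and Banker departs from $y^\circ$ at a special cell. Player's payoff changes by $\eta(l)$, where $l$ is Banker's possible third card and $\eta$ is given in Table~\ref{eta}. Thus, for $y\in\mathcal Y$,
\begin{equation}\label{F}
F_I(y)=S_I+\sum_{c\text{ special}}z_cE_I(c),\qquad z_c:=|y_c-y_c^\circ|,
\end{equation}
where
\begin{align*}
E_I(J,k)&=w_I(J)\,(m_k-\mu_J(k))\Big[n\sum_{l=1}^9\eta(l)-\sum_{r\in I\cup J\cup\{k\}}\eta(r)\Big],\quad k\neq\varnothing,\\
E_I(J,\varnothing)&=-(13n-5)\,w_I(J)\Big[11n-\sum_{r\in I\cup J}\eta(r)\Big].
\end{align*}
The minus sign in the last line reflects the fact that this case arises when Player stands.

\begin{table}[htb]
\caption{\label{eta}The special classes. In each of them $\eta(0)=0$.}
\begin{center}\small
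\begin{tabular}{cc|rrrrrrrrr|c}\hline
class&departure&$l=1$&2&3&4&5&6&7&8&9&$\sum|\eta|$\\\hline
$[3,8]$&draw&$-1$&$-1$&$-1$&$-1$&$-1$&$-1$&1&1&1&9\\
$[3,9]$&stand&1&2&2&2&2&2&0&0&0&11\\
$[4,1]$&draw&0&$-1$&$-2$&$-2$&$-2$&0&0&0&0&7\\
$[4,2]$&stand&0&0&1&2&2&0&0&0&0&5\\
$[5,4]$&stand&0&0&0&1&0&0&0&0&0&1\\
$[6,6]$&stand&0&0&0&$-2$&$-1$&0&0&0&0&3\\
$[7,8]$&draw&0&0&2&2&2&1&0&0&0&7\\
$[6,\varnothing]$&draw&0&0&0&2&2&2&2&2&1&11\\\hline
\end{tabular}
\end{center}
\end{table}

We turn to Banker. If $x_{05}=x_{69}=x_{78}=1$ and $J$ has total 6, then
\begin{equation}\label{G6}
G_{J,\varnothing}=-D_J+x_{14}L_J+x_{23}L'_J,
\end{equation}
with the coefficients in Table~\ref{six}.

\begin{table}[htb]
\caption{\label{six}The class $[6,\varnothing]$. Here $D_J=D_J^0+\alpha D_J^1$ and $\lambda_{u,v}:=11n-u-\alpha(6n-v)$.}
\begin{center}\small
\begin{tabular}{cllll}\hline
$J$&$D^0_J$&$D^1_J$&$L_J$&$L'_J$\\\hline
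06&$12,-46,26,-4$&$56,-48,8,0$&$2n^2\lambda_{4,2}$&$2n^2\lambda_{2,1}$\\
88&$12,-52,38,-24$&$56,-26,20,0$&$2n^2\lambda_{6,3}$&$2n^2\lambda_{4,2}$\\
15&$12,-18,4,0$&$56,-34,16,-4$&$2n(n-1)\lambda_{4,2}$&$2n^2\lambda_{2,1}$\\
24&$12,-24,2,0$&$56,-38,20,-4$&$2n(n-1)\lambda_{4,2}$&$2n(n-1)\lambda_{2,1}$\\
33&$12,48,-26,24$&$56,-74,52,-24$&$2n^2\lambda_{2,1}$&$2n(n-2)\lambda_{0,0}$\\
79&$12,-18,26,-8$&$56,-38,8,0$&$2n^2\lambda_{5,3}$&$2n^2\lambda_{3,2}$\\\hline
\end{tabular}
\end{center}
\end{table}

Let $x(p)$ be the strategy with $x_{05}=x_{69}=x_{78}=1$, $x_{14}=p$ and $x_{23}=0$. For $k\ne\varnothing$, (\ref{G}) has the form
\begin{equation}\label{AW}
G_{J,k}(x(p))=A-\alpha W+pC,
\end{equation}
where $C$ is the coefficient of $x_{14}$ in (\ref{G}). Table~\ref{tAW} lists $A$ and $W$.

For example, take the cell $(33,6)$ with $p=\alpha=0$. The numbers of drawing hands with $i=0,\dots,5$ are
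\[
25n^2-11n,\ \ 16n^2-6n,\ \ 16n^2-8n+2,\ \ 16n^2-18n,\ \ 16n^2-8n,\ \ 12n^2-2n.
\]
Apart from the terms with $r\in I$, the brackets in (\ref{G}) are $-3n-1$, $5n-4$, $3n-4$, $n-2$, $-n$, $-3n$. The terms with $r\in I$ contribute $-14n^2+26n$ in all. The sum is $A=17n^3-224n^2+135n-8$.

\begin{table}[htb]
\caption{\label{tAW}The polynomials $A$ and $W$ of (\ref{AW}).}
\begin{center}\scriptsize\setlength{\tabcolsep}{3pt}
\begin{tabular}{cll|cll}\hline
cell&$A$&$W$&cell&$A$&$W$\\\hline
$(03,8)$&$-17,69,-36,2$&$1,35,-22,2$&$(03,9)$&$61,-19,-6,2$&$60,-38,2,2$\\
$(12,8)$&$-17,63,-44,6$&$1,35,-26,4$&$(12,9)$&$61,-25,8,-4$&$60,-44,24,-6$\\
$(49,8)$&$-17,127,-70,2$&$1,63,-40,2$&$(49,9)$&$61,-29,-30,12$&$60,-76,2,12$\\
$(58,8)$&$-17,80,-65,6$&$1,13,-30,12$&$(58,9)$&$61,-67,-8,12$&$60,-64,14,2$\\
$(67,8)$&$-17,89,-90,46$&$1,40,-39,20$&$(67,9)$&$61,6,-23,12$&$60,-18,0,2$\\\hline
$(04,1)$&$-23,-107,70,-10$&$18,-70,34,-4$&$(04,2)$&$95,-273,160,-26$&$77,-193,96,-12$\\
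$(13,1)$&$-23,-65,90,-28$&$18,-80,52,-8$&$(13,2)$&$95,-283,216,-46$&$77,-193,128,-22$\\
$(22,1)$&$-23,-21,136,-74$&$18,-24,92,-44$&$(22,2)$&$95,-287,266,-60$&$77,-253,152,0$\\
$(59,1)$&$-23,-95,58,-8$&$18,-66,30,-2$&$(59,2)$&$95,-269,122,-16$&$77,-193,74,-2$\\
$(68,1)$&$-23,181,-114,22$&$18,69,-57,12$&$(68,2)$&$95,4,-29,6$&$77,-55,6,4$\\
$(77,1)$&$-23,197,-78,2$&$18,94,-46,4$&$(77,2)$&$95,29,-6,-12$&$77,-55,14,0$\\\hline
$(05,4)$&$11,-89,24,6$&$35,-62,13,4$&$(06,6)$&$17,53,-30,4$&$83,-47,8,0$\\
$(14,4)$&$11,-367,246,-14$&$35,-227,138,-4$&$(15,6)$&$17,-12,-3,4$&$83,-46,9,-2$\\
$(23,4)$&$11,-431,260,-6$&$35,-227,128,-2$&$(24,6)$&$17,-22,-11,6$&$83,-50,3,0$\\
$(69,4)$&$11,-96,45,-4$&$35,-67,24,0$&$(33,6)$&$17,-224,135,-8$&$83,-151,64,-4$\\
$(78,4)$&$11,-71,44,-12$&$35,-67,40,-10$&$(79,6)$&$17,60,-31,0$&$83,-29,4,0$\\
&&&$(88,6)$&$17,60,-29,0$&$83,-29,6,0$\\\hline
\end{tabular}
\end{center}
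\end{table}

\begin{remark}
The published formulas give independent checks on these tables. The sum $4S_{05}+S_{14}+S_{23}+S_{69}+S_{78}$ reproduces, after normalization, the difference of the two entries in the first column of the Model B1 kernel of Ethier and G\'amez (2013). Their Model B3 probabilities $q_d$ check $S_{14}$ separately. At $d=6$, the best-response curves listed by Ethier and Lee (2023) check Table~\ref{six} and many entries of Table~\ref{tAW}.
\end{remark}

\section{Banker's strictly dominated pure strategies}\label{dom}

Say that $G_{J,k}$ has the \textit{reference sign} if it is positive where $y^\circ$ draws and negative where $y^\circ$ stands. Theorem 3 and Table 1 of Ethier and G\'amez (2013) include the following statement.

\begin{quote}
(EG) If $\alpha=0$, then for every $d\ge1$ and each of Player's 32 pure strategies, $G_{J,k}$ has the reference sign in every nonspecial class and in $[7,8]$.
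\end{quote}
Since $G_{J,k}$ is affine in $x$, this holds for mixed strategies too. We extend it to a positive commission.

\begin{theorem}\label{reduce}
Under Model B3 with $d\ge1$ and $0\le\alpha\le1/10$, $G_{J,k}(x)$ has the reference sign in every nonspecial class, for every $x$. The same holds in $[7,8]$ if $x_{05}=1$. In particular, every equilibrium strategy of Banker lies in $\mathcal Y$.
\end{theorem}

\begin{proof}
We divide the classes into three groups.

\textit{Step 1: comparison with $\alpha=0$.} Let $k\ne\varnothing$. By (\ref{theta}),
\[
G_{J,k}=(1-\alpha/2)G^0+(\alpha/2)T,
\]
where $G^0$ is the value at $\alpha=0$, and $T$ is obtained by replacing $\theta$ with $1_{\{t=s\}}-1_{\{j=s\}}$.

If $y^\circ$ draws and $j-k\notin\{0,\dots,5\}$ modulo 10, then $s=j$ never occurs. So $T\ge0$ and (EG) applies. In $[2,7]$ this argument applies to the terms with $i\le4$, and the terms with $i=5$ are nonnegative by (\ref{crude}) below.

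Suppose that $y^\circ$ stands, that $i_0:=j-k\in\{0,\dots,4\}$, and that the class is not $[6,3]$. Then $\mu_R(i_0)\le2$, so (\ref{pairs}) gives $c_R(i_0)\ge16n^2-20n$. It also gives $c_R(0)\le25n^2-11n+12$ and $c_R(i)\le16n^2-6n+4$ for $i\ne0$. When $i=i_0$, at least $9n-5$ third cards break a tie. Otherwise at most $n$ third cards make one. Hence
\[
T\le n(89n^2-35n+28)-(16n^2-20n)(9n-5)=-55n^3+225n^2-72n<0,
\]
and (EG) applies again.

\textit{Step 2: rough bounds.} Let $\Theta$ denote the bracket in (\ref{G}), and let $s$ be Player's final total. At most five cards have been removed and $n\ge4$, so
\begin{equation}\label{crude}
\begin{aligned}
-(2s+1)&\le\Theta/n\le\min\{0,-0.9(2s-1.5)\}&&(s<j),\\
0.9(7.75-j)-j&\le\Theta/n\le10.25-2j&&(s=j),\\
\max\{0,0.9(16.5-2s)\}&\le\Theta/n\le19-2s&&(s>j).
\end{aligned}
\end{equation}
By (\ref{pairs}), $17.75n^2\le c_R(0)\le25n^2$, and $9.5n^2\le c_R(i)\le16n^2$ for $i\ne0$. The hands of total 5 have combined weight between 0 and $16n^2$.

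In $[0,k]$, in $[j,\varnothing]$ for $j\le4$, and in $[7,\varnothing]$, every nonzero term has the reference sign, and some term is nonzero. In the classes below we bound, in units of $n^3$, the combined size of the terms with the reference sign and of those with the opposite sign.
\begin{center}\small
\begin{tabular}{lcc}\hline
classes&reference&opposite\\\hline
$[1,k]$, $k=6,7,8,9,0,1$&$\ge39$&$\le25$\\
$[2,k]$, $k=9,0,1,2$&$\ge119$&$\le75$\\
$[3,2]$, $[3,3]$&$\ge178$&$\le125$\\
$[4,4]$&$\ge115$&$\le16$\\
$[5,\varnothing]$&$\ge59$&$\le41$\\
$[6,3]$&$\ge166$&$\le128$\\
$[j,9]$ for $j\ge4$, $[j,0]$ for $j\ge5$, $[6,1]$, $[7,1]$, $[7,2]$&$\ge64$&$\le61$\\\hline
\end{tabular}
\end{center}
In the last row, for instance, the totals $i=2,3,4$ contribute at most $-0.9\cdot9.5\,(0.5+2.5+4.5)$. Only $i=0$ and $i=5$ can contribute positively, by at most 25 and 36.

\textit{Step 3: the nine remaining classes.} These are $[2,8]$, $[3,0]$, $[3,1]$, $[4,3]$, $[5,5]$, and $[j,8]$ for $4\le j\le7$. By (EG) and linearity in $\alpha$ we may take $\alpha=1/10$. Let $\epsilon=\pm1$ be the reference sign, and put $\phi_i(l):=10\epsilon\,\theta(i+k,j,j+l)$ for $0\le i\le5$ and $1\le l\le9$. Replace $\phi_5$ by $\min(\phi_5,0)$, so that the worst case has Player drawing on every 5.

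The number of ordered triples consisting of a hand of total $i$ and a card of value $l$ is $N_{i,l}=(n-\mu_R(l))\,c_{R\cup\{l\}}(i)$. By (\ref{pairs}),
\[
c_in^3-\big(c_i\mu_R(l)+b_i+8+6\mu_R(i)+6\delta_{i,l}\big)n^2\le N_{i,l}\le c_in^3-5n^2.
\]
The upper bound uses $\pi_{R\cup\{l\}}(i)\le4$ for odd $i$ and $\pi_{R\cup\{l\}}(i)\le10$ for even $i$. Therefore $10\epsilon\,G_{J,k}\ge\gamma n^3-\gamma'n^2$, where $\gamma:=\sum_{i,l}c_i\phi_i(l)$ and
\[
\gamma':=\max_J\sum_{i,l}\Big[\phi_i(l)^+\big(c_i\mu_R(l)+b_i+8+6\mu_R(i)+6\delta_{i,l}\big)-5\phi_i(l)^-\Big].
\]
The values are as follows.
\begin{center}\small
\begin{tabular}{c|ccccccccc}\hline
class&$[2,8]$&$[3,0]$&$[3,1]$&$[4,3]$&$[5,5]$&$[4,8]$&$[5,8]$&$[6,8]$&$[7,8]$\\\hline
$\gamma$&981&639&1988&1646&1970&459&459&459&459\\
$\gamma'$&1779&2158&3683&5664&3905&1629&1341&1791&2467\\
worst $J$&57&49&03&22&14&68&05&24&34\\\hline
\end{tabular}
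\end{center}
In the first eight classes $4\gamma>\gamma'$, as required. In $[7,8]$ with $x_{05}=1$ we restore the term for the hand 05. Its weight is at least $6n^2$ and it has $\Theta\le-4n$. This raises $\gamma$ to at least 699, and $4\cdot699>2467$.
\end{proof}

\section{Ordering the hands}\label{order}

For a hand $J$ of total 6 we abbreviate $y_{J,\varnothing}$ and $G_{J,\varnothing}$ to $y_J$ and $G_J$. The first lemma concerns Player and does not involve $\alpha$.

\begin{lemma}\label{player}
Let $y\in\mathcal Y$.

\emph{(a)} For $I=05,69,78$, we have $F_I>\max(F_{14},F_{23})$. If $y_J=0$ for all six $J$, then also $F_I>0$.

Suppose further that $y$ stands throughout $[7,8]$.

\emph{(b)} If $y_{06}=y_{88}=1$, then $F_{14}<0$ and $F_{23}<0$.

\emph{(c)} If $y_{15}=y_{24}=y_{33}=y_{79}=0$, then $F_{14}>F_{23}$. If in addition $y_{06}=0$ and $d\ge2$, then $F_{14}>0$.
\end{lemma}

\begin{proof}
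(a) Let $I'$ be 14 or 23. Table~\ref{PH} gives $S_{14}>S_{23}$ and $S_I-S_{14}\ge3000n^3$. The closest case is
\[
S_{69}-S_{14}=3996n^3-4322n^2+1500n-156.
\]
Fix four physical cards making up $I$ and $I'$; their values are distinct. In the sums in (\ref{F}) for $I$ and for $I'$, the deals that use none of these four cards cancel.

Consider a special class with $k\ne\varnothing$, and put $\nu:=\sum_l|\eta(l)|$. Weight each deal by $|\eta(l)|$. The deals in which one of the four cards is Player's third card have weight at most $16\nu n^3$. The same bound holds for Banker's third card. The deals in which one of them lies in Banker's hand have weight at most $2(4+1+1+1)\nu n^3$. The seven values of $\nu$ add up to 43, so these classes change $F_I-F_{I'}$ by at most $46\cdot43n^3=1978n^3$.

In $[6,\varnothing]$ we have $\eta\ge0$, so only triples containing a card of $I'$ can lower $F_I-F_{I'}$. Each card of $I'$ contributes at most $22n^2$ as part of Banker's hand. As a third card only the 4 contributes, by at most $32n^2$. The loss is thus at most $76n^2\cdot13n=988n^3$. Since $1978+988<3000$, the first claim follows.

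If every $y_J$ is 0, then $F_I\ge S_I-16\cdot43n^4>0$, because $S_I\ge790n^4$.

(b) The only positive coefficients in (\ref{F}) that remain come from $[3,9]$, $[4,2]$ and $[5,4]$. They add up to at most $16(11+5+1)n^4$. So both $F_{14}$ and $F_{23}$ are at most
\begin{align*}
S_{14}+272n^4&-(13n-5)\big[8n^2(11n-4)+n(n-1)(11n-6)\big]\\
&=-156n^4-2878n^3+3094n^2-966n+82<0.
\end{align*}

(c) Among the cells where $z_c$ may be nonzero, the formulas following (\ref{F}) give $E_{14}(c)\ge E_{23}(c)$, with the following exceptions.
\begin{center}\small
\begin{tabular}{ll|ll}\hline
$c$&$E_{23}-E_{14}$&$c$&$E_{23}-E_{14}$\\\hline
$(03,8)$&$8n^2(3n-2)$&$(05,4),(69,4),(78,4)$&$24n^2(n-1)$ in all\\
$(49,9)$&$10n(n-1)(2n-1)$&$(14,4)$&$2(n-1)(n-2)(4n-3)$\\
$(22,1)$&$n(n-1)(8n-6)$&$(23,4)$&$2n(n-1)$\\
$(04,2)$&$8n^2(n-1)$&$(33,6)$&$4n^2(n-1)$\\\hline
\end{tabular}
\end{center}
These add up to $96n^3-124n^2+48n-12$, while $S_{14}-S_{23}=148n^3-422n^2+552n-152$. Hence
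\[
F_{14}-F_{23}\ge52n^3-298n^2+504n-140>0.
\]
Finally let $y_{06}=0$. The negative values of $\eta$ in $[3,8]$, $[4,1]$ and $[6,6]$ cost at most $16(6+7+3)n^4$, so
\begin{align*}
F_{14}&\ge S_{14}-256n^4-(13n-5)n(n-1)(11n-6)\\
&=460n^4-3734n^3+3254n^2-966n+82.
\end{align*}
This is positive for $n\ge8$.
\end{proof}

The second lemma orders Banker's hands of total 6. Put $p_{06}:=D_{06}/L_{06}$ and $p_{88}:=D_{88}/L_{88}$.

\begin{lemma}\label{banker}
\emph{(a)} If $x_{14}=x_{23}=0$, then $G_J<0$ for all six $J$.

\emph{(b)} If $x_{05}=x_{69}=x_{78}=1$, then $G_J<\min(G_{06},G_{88})$ for $J=15,24,33,79$.

\emph{(c)} $0<p_{88}<p_{06}<1$.
\end{lemma}

\begin{proof}
(a) We have $\theta(5,6,t)\le0$, so $G_J$ is nondecreasing in each $x_I$. Thus $G_J\le-D_J$, and $D_J>0$ by Table~\ref{six}.

(b) For these four hands, $D_J-D_{06}\ge16n^2$, $L_J\le L_{06}+4n^2$ and $L'_J\le L'_{06}$. So $G_J\le G_{06}-12n^2$. On the other hand,
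\begin{equation}\label{diff}
G_{88}-G_{06}=6n^2-12n+20-\alpha(22n^2+12n)-2(2-\alpha)n^2(x_{14}+x_{23}),
\end{equation}
which exceeds $-8n^2$.

(c) We have $D_{88}>0$ and
\[
L_{06}-D_{06}=10n^3+38n^2-26n+4-\alpha(68n^3-52n^2+8n)>0.
\]
At $x=x(p_{06})$ we have $G_{06}=0$, and (\ref{diff}) gives
\begin{align*}
\lambda_{4,2}\,G_{88}={}&42n^3-64n^2+216n-72-\alpha(378n^3-90n^2+86n-36)\\
&+\alpha^2(188n^3-20n^2-16n).
\end{align*}
This decreases on $0\le\alpha\le1/10$. Its value at $1/10$ is $6.08n^3-55.2n^2+207.24n-68.4$, which is positive. Hence $p_{88}<p_{06}$.
\end{proof}

The two orderings together put Player on a segment.

\begin{lemma}\label{segment}
In every Nash equilibrium, $x=x(p)$ for some $p<1$, we have $\min(G_{06},G_{88})\le0$, and $y_{15}=y_{24}=y_{33}=y_{79}=0$.
\end{lemma}

\begin{proof}
By Theorem~\ref{reduce}, $y\in\mathcal Y$. Suppose that $x_I<1$ for one of $I=05,69,78$. Then $F_I\le0$, so $x_{14}=x_{23}=0$ by Lemma~\ref{player}(a). By Lemma~\ref{banker}(a) every $y_J$ is 0, and then $F_I>0$, a contradiction. Thus $x_{05}=x_{69}=x_{78}=1$, and Banker stands throughout $[7,8]$ by Theorem~\ref{reduce}.

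Suppose that $G_{06}$ and $G_{88}$ are both positive. Then $y_{06}=y_{88}=1$, so $x_{14}=x_{23}=0$ by Lemma~\ref{player}(b). This contradicts Lemma~\ref{banker}(a). Thus $\min(G_{06},G_{88})\le0$.

By Lemma~\ref{banker}(b), Banker stands on the other four hands. By (\ref{G6}) and Lemma~\ref{banker}(c), $x_{14}<1$. So $F_{14}\le0$, and Lemma~\ref{player}(c) gives $F_{23}<0$. Hence $x_{23}=0$.
\end{proof}

\section{Solution under Model B3}\label{sol}

Many of Banker's remaining decisions are the same along the whole segment.

\begin{lemma}\label{rect}
For all $0\le p\le1$ and $0\le\alpha\le1/10$, $G_{J,k}(x(p))$ is

\emph{(a)} positive in $[3,9]$ and $[4,2]$; in $[6,6]$ apart from $(33,6)$; at $(49,8)$, $(68,1)$, $(77,1)$ if $d=1$; at $(78,4)$ if $d\ge2$; and at $(05,4)$, $(69,4)$ if $d\ge3$;

\emph{(b)} negative at $(12,8)$, $(04,1)$, $(13,1)$, $(22,1)$, $(59,1)$; at $(03,8)$, $(58,8)$, $(67,8)$ if $d\ge2$; at $(49,8)$ if $d\ge3$; in $[5,4]$ if $d=1$; at $(14,4)$ if $d\le7$; at $(23,4)$ if $d\le8$; and at $(33,6)$ if $d\le3$.
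\end{lemma}

\begin{proof}
Expression (\ref{AW}) is affine in each of $p$ and $\alpha$, so it suffices to check the four corners of the rectangle. At each corner it is a cubic in $n$, read from Table~\ref{tAW} and (\ref{G}). Some of the close cases are these.
\begin{center}\small
\begin{tabular}{ccll}\hline
cell&$(p,\alpha)$&cubic&sign\\\hline
$(24,6)$&$(1,1/10)$&$3.1n^3-3.8n^2-18.9n+6$&$+$ for $n\ge4$\\
$(78,4)$&$(0,1/10)$&$7.5n^3-64.3n^2+40n-11$&$+$ for $n\ge8$\\
$(69,4)$&$(0,1/10)$&$7.5n^3-89.3n^2+42.6n-4$&$+$ for $n\ge12$\\
$(12,8)$&$(1,0)$&$-11n^3+51n^2-38n+6$&$-$ for $n\ge4$\\
$(67,8)$&$(1,0)$&$-11n^3+87n^2-90n+46$&$-$ for $n\ge8$\\
$(49,8)$&$(1,0)$&$-11n^3+119n^2-68n+2$&$-$ for $n\ge12$\\
$(14,4)$&$(1,0)$&$13n^3-379n^2+268n-26$&$-$ for $4\le n\le28$\\
$(23,4)$&$(1,0)$&$13n^3-437n^2+264n-6$&$-$ for $4\le n\le32$\\\hline
\end{tabular}
\end{center}
The other cubics are read off in the same way.
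\end{proof}

Define $p^*:=p_{88}$ if $d=1$ and $p^*:=p_{06}$ if $d\ge2$. Explicitly,
\begin{equation}\label{pstar}
p^*(\alpha)=\begin{cases}
\dfrac{4+203\alpha}{76-42\alpha}&\text{if }d=1,\\[3mm]
\dfrac{6n^3-23n^2+13n-2+\alpha(28n^3-24n^2+4n)}{n^2\,[11n-4-\alpha(6n-2)]}&\text{if }d\ge2.
\end{cases}
\end{equation}
For a cell in Table~\ref{tAW}, let $K(\alpha)$ be the value of (\ref{AW}) at $p=p^*(\alpha)$. After clearing the denominator, $K(\alpha)=0$ is a quadratic equation with integer coefficients. Table~\ref{final} lists 17 combinations of a cell and a value of $d$. We will see that in each of them this equation has exactly one root $\alpha^*$ in $[0,1/10]$.

\begin{table}[htb]
\caption{\label{final}Banker's equilibrium departures from $y^\circ$ when Player draws. An entry $d\,(t)$ in the last column means that, with $d$ decks, Banker departs if $\alpha>\alpha^*$, does not if $\alpha<\alpha^*$, and is indifferent if $\alpha=\alpha^*$, where $t<1000\,\alpha^*<t+1$.}
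\begin{center}\small
\begin{tabular}{lccl}\hline
cell&departure&for all $\alpha$ if&depending on $\alpha$\\\hline
$(49,8),(67,8)$&draw&$d=1$&\\
$(58,8)$&draw&&$1\,(65)$\\
$(68,1),(77,1)$&draw&$d\le2$&\\
$(78,4)$&stand&$d=1$&\\
$(05,4)$&stand&$d=1$&$2\,(28)$\\
$(69,4)$&stand&$d=1$&$2\,(4)$\\
$(14,4)$&stand&$d\le7$&$8\,(24)$, $9\,(76)$\\
$(23,4)$&stand&$d\le8$&$9\,(5)$, $10\,(54)$, $11\,(93)$\\
$(33,6)$&stand&$d\le3$&$4\,(12)$, $5\,(39)$, $6\,(56)$, $7\,(69)$, $8\,(78)$,\\
&&&$9\,(85)$, $10\,(91)$, $11\,(95)$, $12\,(99)$\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{main}
Under Model B3 with $d$ a positive integer and $0\le\alpha\le1/10$, a pair of mixed strategies is a Nash equilibrium if and only if the following three conditions hold.

\emph{(i)} Player draws on $05$, $69$ and $78$, stands on $23$, and draws on $14$ with the probability $p^*(\alpha)$ of \emph{(\ref{pstar})}.

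\emph{(ii)} Outside $[6,\varnothing]$, Banker follows $y^\circ$ with the departures in Table~\ref{final}. Where that table makes him indifferent, he may draw with any probability.

\emph{(iii)} In $[6,\varnothing]$, Banker stands on $15$, $24$, $33$ and $79$. If $d=1$, he stands on $06$ and draws on $88$ with probability $q$. If $d\ge2$, he draws on $88$ and draws on $06$ with probability $q$. Here $q$ is the unique solution of the linear equation $F_{14}(y)=0$ given by \emph{(\ref{F})}, and $0<q<1$.

Consequently the Nash equilibrium is unique unless $(d,\alpha)$ is one of the $17$ pairs $(d,\alpha^*)$ in Table~\ref{final}. At each of those pairs, Player's equilibrium strategy is unique and Banker's equilibrium drawing probabilities fill a nondegenerate line segment. In particular, the equilibrium is unique for every $d$ if $\alpha=0$ or $\alpha=1/20$, and for every $\alpha\in[0,1/10]$ if $d=3$ or $d\ge13$.
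\end{theorem}

\begin{remark}
The case $\alpha=0$ proves the conjecture of Ethier and G\'amez. For $d\ge13$ Banker's strategy does not depend on $\alpha$, and
\[
q=\frac{358n^4-1867n^3+1627n^2-483n+41}{4n^2(11n-4)(13n-5)},
\]
in agreement with their formula. With six decks and a five percent commission, the unique equilibrium has $p^*=221683/364176$ and $q=18885571/36781056$.
\end{remark}

\begin{proof}
\textit{Step 1: Player's probability.} Consider an equilibrium. By Lemma~\ref{segment}, $x=x(p)$ with $p<1$, and so $F_{14}\le0$.

Let $d\ge2$. Lemma~\ref{player}(c) forces $y_{06}>0$, so $p\ge p_{06}>p_{88}$. Hence $G_{88}>0$ and $y_{88}=1$. Lemma~\ref{segment} now gives $G_{06}\le0$, so $p=p_{06}$.

Let $d=1$. Lemma~\ref{rect} determines Banker's move at all but three cells of Table~\ref{tAW}, and (\ref{F}) becomes
\begin{equation}\label{d1}
\begin{split}
F_{14}={}&10446-5120z_{03,8}-1056z_{58,8}-1408z_{67,8}\\
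&-21432y_{88}-240640y_{06}.
\end{split}
\end{equation}
If $p<p_{88}$, then $y_{88}=y_{06}=0$ and $F_{14}\ge2862$, which is impossible. If $p>p_{88}$, then $y_{88}=1$ and $F_{14}<0$, which forces $p=0$. So $p=p_{88}$, and $y_{06}=0$.

In both cases $0<p<1$, so $F_{14}=0$.

\textit{Step 2: Banker's best responses to $x(p^*)$.} We find the sign of $K$ in the cases that Lemma~\ref{rect} leaves open. The function $p^*$ is linear-fractional, increasing and convex on $[0,1/10]$. Its tangent at 0 and its chord give
\begin{align*}
&0.05+2.7\alpha\le p^*\le0.34,\quad (p^*)'\ge2.7&&(d=1),\\
&0.31+2.5\alpha\le p^*\le0.32+2.7\alpha&&(d=2),\\
&p^*\le0.4+2.8\alpha&&(d=3).
\end{align*}
From (\ref{pstar}) we also have $p^*\le11/13$ and $(p^*)'<4$ for $d\ge2$, and $p^*(1/10)\ge3/4$ for $d\ge6$.

These bounds settle the following cases.
\begin{center}\small
\begin{tabular}{cclc}\hline
$d$&cell&$K(\alpha)$&conclusion\\\hline
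1&$(03,8)$&$-126-538\alpha+32p^*(10-21\alpha)$&negative\\
1&$(67,8)$&$22-568\alpha+32p^*(11-21\alpha)$&positive\\
1&$(58,8)$&$-62-164\alpha+32p^*(11-21\alpha)$&strictly increasing\\
2&$(49,8)$&$-1134-4226\alpha+112p^*(23-45\alpha)$&negative\\
2&$(68,1)$&$-1082-13188\alpha+112p^*(54-23\alpha)$&positive\\
2&$(77,1)$&$210-14868\alpha+112p^*(54-23\alpha)$&positive\\
3&$(68,1)$&$-15026-40368\alpha+264p^*(82-35\alpha)$&negative\\
3&$(77,1)$&$-12310-44092\alpha+264p^*(82-35\alpha)$&negative\\\hline
\end{tabular}
\end{center}
At $(68,1)$ and $(77,1)$ with $d\ge4$, we have $W>0$ and $C\le2n(n-1)(7n-2)$. Hence
\[
13K\le-145n^3+2363n^2-970n+26<0.
\]

In $[5,4]$, $C=2(n-1)(n-2)(n-3)$ for the hand 14, and $C=2n(n-1)(n-2)$ for the other hands. For $d\ge2$ it follows that $K'<-W+4C<0$. Using $p^*(1/10)\ge3/4$, we obtain
\begin{align*}
K(1/10)&\ge9n^3-353.3n^2+248.7n-22.6>0&&\text{at $(14,4)$ if }d\ge10,\\
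K(1/10)&\ge9n^3-412.8n^2+250.2n-5.8>0&&\text{at $(23,4)$ if }d\ge12.
\end{align*}

At $(33,6)$, $C=-2n^2[3n-2-\alpha(2n-1)]$, so $K'\le-W+2n^2(2n-1)<0$. For $d\ge13$,
\[
K(1/10)\ge8.7n^3-208.9n^2+128.6n-7.6-\tfrac{22}{13}n^2(2.8n-1.9)>0.
\]

What remains is precisely the 17 combinations in the last column of Table~\ref{final}. In each of them $K$ is strictly monotone. Substituting $\alpha=t/1000$ and $\alpha=(t+1)/1000$ shows that $K$ changes sign in the stated interval. For a given $d$ these intervals are disjoint, and none of them contains $0$ or $1/20$. Together with Theorem~\ref{reduce} and Step 1, this shows that every equilibrium satisfies (i), (ii) and (iii), apart from the claims about $q$ proved next.

\textit{Step 3: the converse.} Fix any choice permitted by (ii), and fix the pure moves in (iii). Then $F_{14}$ is affine in $q$, positive at $q=0$ and negative at $q=1$. This follows from Lemma~\ref{player}(b,c) if $d\ge2$, and from (\ref{d1}) if $d=1$. So it has exactly one zero, which lies in $(0,1)$.

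At that zero, Lemma~\ref{player}(a,c) gives $F_{23}<0$ and $F_{05},F_{69},F_{78}>0$. Thus $x(p^*)$ is a best response. Banker's strategy is a best response by Theorem~\ref{reduce}, Lemmas~\ref{banker} and \ref{rect}, and Step 2. Hence the pair is an equilibrium.

Away from the 17 pairs, each player has exactly one drawing probability in $(0,1)$, so the mixed strategies are unique by Lemma~\ref{crit}. At each of the 17 pairs exactly one further probability is free, and $q$ is an affine function of it.
\end{proof}

\section{Solution when Player is unrestricted}\label{unres}

We now let Player draw or stand on any of the 44 hands that are not naturals, and call the resulting $2^{44}\times2^{484}$ game the \textit{unrestricted game}. That Player's rules are sensible when cards are dealt with replacement is a classical observation. The point here is that they never bind at equilibrium, even with a single deck and for a Player who knows both of his cards.

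\begin{theorem}\label{free}
Let $d$ be a positive integer and $0\le\alpha\le1/10$. Against every equilibrium strategy of Banker in Theorem~\ref{main}, Player strictly prefers to draw on each hand of total $0$--$4$ and to stand on each hand of total $6$ or $7$. Hence every equilibrium in Theorem~\ref{main} is an equilibrium of the unrestricted game. If $\alpha=0$, it is the unique solution of the unrestricted game.
\end{theorem}

\begin{proof}
Let $I$ have total $i\ne5$, with $\epsilon:=1$ if $i\le4$ and $\epsilon:=-1$ if $i=6,7$. We must show that $\epsilon F_I(y)>0$.

In (\ref{SPH}), keep only the two highest powers of $n$ in each of $P_I$ and $H_I$, and call the result $Q_I$. To bound the error, expand (\ref{count}) with $R=I$. Changing each $-e_u$ to $+e_u$ replaces every coefficient by its absolute value. The sum of the modified products over all values is $(13n+2)(13n+3)\cdots(13n+t+1)$. Since all payoffs lie in $[-1,1]$, taking $t=4$ and $t=3$ gives
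\begin{equation}\label{rem}
\begin{split}
|S_I-Q_I|&\le11999n^2+2002n+120+(13n-5)(338n+24)\\
&=16393n^2+624n.
\end{split}
\end{equation}

Write $\epsilon Q_I=a_4n^4+a_3n^3+a_2n^2$. The coefficient $a_4$ depends only on $i$. Evaluating the sums following (\ref{SPH}), and minimizing over the hands of each total, gives the following.
\begin{center}\small
\begin{tabular}{c|rrrrrrr}\hline
$i$&0&1&2&3&4&6&7\\\hline
$a_4$&15469&11499&8119&5059&2639&3001&9261\\
$\min a_3$&$-17398$&$-14190$&$-11750$&$-6566$&$-5088$&$-3866$&$-13171$\\
$\min a_2$&5275&4015&2910&1940&970&790&3110\\\hline
\end{tabular}
\end{center}
For example, in the closest case $i=4$, the hands $04,13,22,59,68,77$ have $a_3=-5088$, $-5070$, $-4988$, $-4204$, $-663$, $-1156$. In every case, for $n\ge4$,
\begin{equation}\label{Q}
\epsilon Q_I\ge2639n^4-5088n^3+970n^2.
\end{equation}

It remains to pass from $y^\circ$ to $y$. All departures occur at totals $3\le j\le6$. There (\ref{theta}) with $\alpha=0$ gives $\sum_l|\theta(s,j,j+l)|\le11$ for every $s$. The cells of Table~\ref{final} account for at most $26n^3$ ordered triples of cards, so they change $F_I$ by at most $286n^4$. The cell $(88,\varnothing)$ changes it by at most $11n^2(n-1)(13n-5)$. The cells $(88,\varnothing)$ and $(06,\varnothing)$ together change it by at most $1287n^4$.

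If $d=1$, then $y_{06}=0$, so (\ref{rem}) and (\ref{Q}) give
\[
\epsilon F_I(y)\ge365472-264784-73216-24816>0.
\]
If $d\ge2$, they give
\[
\epsilon F_I(y)\ge1066n^4-5088n^3-15423n^2-624n>0.
\]
Lemma~\ref{crit} applies equally to the unrestricted game, so the first two assertions follow.

Finally let $\alpha=0$, and let $(x^*,y^*)$ be the solution in Theorem~\ref{main}. If $(x,y)$ is any solution of the unrestricted game, then $x$ is a best response to $y^*$, because optimal strategies in a zero-sum game are interchangeable. By the strict inequalities just proved, $x$ obeys Player's usual rules. So $(x,y)$ is a solution of the restricted game, and it equals $(x^*,y^*)$.
\end{proof}

\begin{remark}
For $\alpha>0$ we do not claim that the unrestricted game has no further equilibria.
\end{remark}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
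\item Bertrand, J. (1889) \textit{Calcul des probabilit\'es}. Gauthier-Villars, Paris.
\item Downton, F. and Lockwood, C. (1975) Computer studies of baccarat, I: Chemin-de-fer. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{138}, 228--238.
\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of baccara chemin de fer. arXiv:1305.5468.
\item Ethier, S. N. and Lee, J. (2015) The evolution of the game of baccarat. \textit{J. Gambling Business and Economics} \textbf{9}. arXiv:1308.1481.
\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of baccara chemin de fer, II. arXiv:2308.00118.
\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Comput. J.} \textbf{7}, 124--130.
\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64}, 465--469.
\end{list}

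\end{document}
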